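\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Navg}{N_{\mathsf{avg}}}
\newcommand{\Ndom}{N_{\mathsf{dom}}}
\newcommand{\Nprom}{N_{\mathsf{prom}}}

\title{Sharp Mode Counts for Gaussian Mixtures in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $K$ Gaussians with identity covariance was once conjectured to have at most $K$ modes. The conjecture is false in dimension two and higher, and the general upper bounds in the literature are exponential in $K$. In this paper, we prove two sharp bounds that hold for all centers, weights and dimensions. First, multiply the density by $e^{\langle z,x\rangle}$ with $z\sim\mathcal{N}(0,\sigma^2I)$, which only reweights and translates the mixture. The expected number of modes is then at most $K$ for every mixture if and only if $\sigma^2\ge1/2$, and it is polynomial in $K$ for every fixed $\sigma>0$. Second, without any randomness, the largest possible number of modes that strictly maximize the density within one standard deviation is $K^{\Theta(\log K\log\log K)}$. The first result rests on a cancellation between Jensen's inequality and a Jacobian determinant, which Li and Yan used to analyze diffusion samplers. We apply it to a map that is not injective, where it counts preimages.
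\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Gaussian mixtures with a common covariance arise as models of clustered data, as kernel density estimates, and as the forward marginals of a diffusion model started from a finite data set. After a linear change of coordinates, such a density reads
\begin{equation}\label{eq:mixture}
p(x)=\sum_{i=1}^Kw_i\,\phi(x-\mu_i),\qquad x\in\R^d,
\end{equation}
where $\phi$ is the standard Gaussian density. Its modes, or local maximizers, are the cluster centers found by mean shift \citep{CM02} and the stable states of a modern Hopfield network \citep{Ram21}. How many modes $K$ components can create is a long-standing question. Its growth rate in $K$ and $d$, and the configurations that produce many modes, are listed as open by \citet[Section 6.6]{AR26}.

\paragraph*{Prior bounds on the number of modes.}
When $d=1$ there are at most $K$ modes \citep{Sil81}, and \citet{CW03a} conjectured the same in every dimension. Later work has left three gaps.
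\begin{itemize}
\item \textit{No replacement for the linear bound.} In an example due to Duistermaat, three components on an equilateral triangle produce four modes \citep{CW03b}. \citet{EFR13} analyzed the regular simplex and obtained about $K^{1.26}$ modes from Cartesian products. Extra modes nevertheless seem to be rare in practice \citep{Car15}, and we know of no published theorem that explains this in general dimension.
\item \textit{Exponential upper bounds.} \citet{AEH20} bounded the number of nondegenerate critical points by $2^{d+\binom K2}(5+3d)^K$. \citet{Ngu26} refined this estimate, \citet{AR26} proved that the number of modes is finite, and \citet{OK26} showed that four is the maximum for $K=3$. For general $K$ and $d$, the bounds remain at least exponential in $K$.
\item \textit{No notion of resolution.} These bounds count every local maximizer. Clustering algorithms instead merge modes that lie within a bandwidth of each other \citep{CM02}, or that are separated only by a shallow valley \citep{CGOS13}.
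\end{itemize}
We therefore ask the following.
\begin{quote}
\emph{In what sense is the $K$-mode conjecture true, and how many modes can be told apart at the scale of the bandwidth?}
\end{quote}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Modes counted & Setting & Largest count\\ \hline
\citet{Sil81} & all & $d=1$ & $K$\\
\citet{OK26} & all & $K=3$ & $4$\\
\citet{EFR13} & all & $d$ unrestricted & $\gtrsim K^{1.26}$\\
\citet{AEH20} & nondegenerate & any $d$ & $\le2^{d+\binom K2}(5+3d)^K$\\ \hline
\textbf{this paper} & all, on average, $\sigma^2\ge1/2$ & $d$ unrestricted & $K$\\
\textbf{this paper} & all, on average, $\sigma^2<1/2$ & $d$ unrestricted & $K^{1+c_\sigma}$ to $K^{\lceil1/(2\sigma^2)\rceil}$\\
\textbf{this paper} & dominating a unit ball & $d$ unrestricted & $K^{\Theta(\log K\log\log K)}$\\ \hline
\end{tabular}
\caption{Bounds on the number of modes of \eqref{eq:mixture}. Averages are over a Gaussian tilt of variance $\sigma^2$.}\label{table:comparison}
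\end{table}

\paragraph*{Our contributions.}
We formulate both parts of this question precisely and answer them, with no assumption on the centers, the weights or the dimension.
\begin{itemize}
\item \textit{The conjecture holds on average, with an exact threshold.} After a random exponential tilt of variance $\sigma^2\ge1/2$, every mixture has at most $K$ modes in expectation. For every $\sigma^2<1/2$ this fails by a power of $K$, but a polynomial bound still holds.
\item \textit{The order of the number of resolvable modes.} For $1/\log K\le\rho\le\sqrt{\log K}$, the largest possible number of modes that dominate a ball of radius $\rho$ is
\[
\exp\Big(\Theta\Big(\frac{\log^2K}{\rho^2}\log\frac{2\log K}{\rho^2}\Big)\Big).
\]
\item \textit{A threshold for deep modes.} The largest possible number of modes surrounded by a valley of depth $\delta$ in $\log p$ is polynomial in $K$ if and only if $\delta=\Omega(\log K)$.
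\end{itemize}
Table~\ref{table:comparison} compares the first two results with earlier work. We do not determine the worst-case number of all modes.

\section{Problem set-up}

Let $\mathcal{M}_K$ be the set of mixtures \eqref{eq:mixture} with at most $K$ components and positive weights, over all dimensions. We identify functions that differ by a positive constant factor. Let $N(p)$ be the number of modes of $p$.

\paragraph{Random tilts.}
For $z\in\R^d$, define
\begin{equation}\label{eq:tilt}
p_z(x)\coloneqq e^{\langle z,x\rangle}p(x)\;\propto\;\sum_iw_ie^{\langle z,\mu_i\rangle}\phi(x-z-\mu_i).
\end{equation}
Thus $p_z\in\mathcal{M}_K$ has the same centers as $p$ up to a translation. Small tilts are a standard way to make critical points nondegenerate \citep[e.g.,][]{Ngu26}. In the spirit of smoothed analysis \citep{ST04}, we take the worst mixture and a random tilt:
\[
\Navg(K,\sigma)\coloneqq\sup_{p\in\mathcal{M}_K}\E\big[N(p_{\sigma Z})\big],\qquad Z\sim\mathcal{N}(0,I_d).
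\]
For two centers at distance $t$, the tilt adds an $\mathcal{N}(0,\sigma^2t^2)$ variable to the logarithm of their weight ratio. Since tilts compose, $\Navg$ is non-increasing in $\sigma$.

\paragraph{Resolvable modes.}
The next definition formalizes the two merging rules mentioned above.
\begin{definition}
A mode $x$ of $p$ is \emph{$\rho$-dominant} if $p(y)<p(x)$ whenever $0<\|y-x\|\le\rho$. It is \emph{$\delta$-prominent} if every continuous path from $x$ to a point $y\ne x$ with $p(y)\ge p(x)$ visits a point where $p<e^{-\delta}p(x)$. The suprema of the numbers of such modes over $p\in\mathcal{M}_K$ are denoted by $\Ndom(K,\rho)$ and $\Nprom(K,\delta)$.
\end{definition}

\paragraph*{Notation.}
Throughout, $L\coloneqq\log K$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $B(x,t)$ for the closed ball, and $\phi_\sigma$ for the density of $\mathcal{N}(0,\sigma^2I_d)$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ are positive and universal.

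\section{Main results}

\subsection{General theory: at most $K$ modes on average}

\begin{theorem}\label{thm:avg}
Let $\sigma>0$ and $r=\lceil1/(2\sigma^2)\rceil$. Then for every $K\ge1$,
\begin{equation}\label{eq:avg}
\Navg(K,\sigma)\le\binom{K+r-1}{r}\le K^r.
\end{equation}
If $\sigma^2\ge1/2$, then $\Navg(K,\sigma)=K$. If $\sigma^2<1/2$, then there is $c_\sigma>0$ such that $\Navg(K,\sigma)\ge K^{1+c_\sigma}$ for all sufficiently large $K$.
\end{theorem}

We record three consequences of the theorem and its proof.
\begin{itemize}
\item \textit{Exact threshold.} Neither the bound $K$ nor the constant $1/2$ can be improved. Below the threshold, a regular simplex with a suitable edge length already has more than $K$ modes on average.
\item \textit{Many modes require special weights.} For any fixed mixture and $\sigma^2\ge1/2$, Markov's inequality shows that a tilt has more than $K/\varepsilon$ modes with probability at most $\varepsilon$.
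\item \textit{Adaptivity to the geometry of the centers.} For $\sigma^2\ge1/2$, the proof gives
\[
\E[N(p_{\sigma Z})]\le\int\max_i\phi_\sigma(x-\mu_i)\,\mathrm{d}x,
\]
which is much smaller than $K$ when the components overlap. For centers in $[-A,A]^d$ it is at most $(1+2A/\sqrt\pi)^d$. Without a tilt, such mixtures can have order $A^{2d}$ modes for fixed $d$ \citep{KK22}.
\end{itemize}

The argument comes from the analysis of diffusion samplers by \citet[Appendix A.3]{LY24}. They push a Gaussian mixture through the injective map $x\mapsto x+\eta\nabla\log p(x)$, with $\eta$ small, and compare the result with a mixture of a different variance. Jensen's inequality under the posterior gives a one-sided comparison at the price of the trace of the posterior covariance. The Jacobian determinant cancels this trace to first order, and the comparison density has total mass one. We carry out these steps for the map $-\nabla\log p$. Since this map is not injective, the change of variables counts preimages, as in the Kac--Rice formula \citep{AW09}. At a mode, the determinant pays for the whole Jensen loss as soon as $\sigma^2\ge1/2$.

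\subsection{Counting resolvable modes in the worst case}

\begin{theorem}\label{thm:dom}
For $K\ge3$ and $1/L\le\rho\le\sqrt L$,
\begin{equation}\label{eq:dom}
\log\Ndom(K,\rho)\asymp\frac{L^2}{\rho^2}\log\frac{2L}{\rho^2}.
\end{equation}
The upper bound holds for all $0<\rho\le\sqrt L$.
\end{theorem}

In particular, $\Ndom(K,1)=K^{\Theta(\log K\log\log K)}$, and dimension $O(\log^2K)$ suffices to attain this order. The upper bound uses the same averages of posterior samples as \eqref{eq:avg}. Such averaging is Maurey's empirical method \citep{Pis81}, which alone would give the exponent $L^3/\rho^4$. We combine it with Fano's argument at every scale. Dimension-free methods for approximating the \emph{global} mode were developed by \citet{LLMPT21}, whereas our concern is the number of local modes.

Every $\delta$-prominent mode is $\sqrt{2\delta}$-dominant (Lemma~\ref{lem:trace}). Hence Theorem~\ref{thm:dom} gives
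\begin{equation}\label{eq:prom}
\log\Nprom(K,\delta)\lesssim\frac{L^2}{\delta}\log\frac{L}{\delta}\qquad(0<\delta\le L/2).
\end{equation}
The tools behind the lower bound in \eqref{eq:dom} also yield the following result, proved in Appendix~\ref{app:prop}.

\begin{prop}\label{prop:lower}
There is $c>0$ such that, for all sufficiently large $K$:
\begin{enumerate}
\item[(a)] $\log\Navg(K,\sigma)\ge c\,\sigma^{-2/3}L$ whenever $K^{-1/10}\le\sigma\le c$;
\item[(b)] $\log\Nprom(K,\delta)\ge c\,\delta^{-1/2}L^{3/2}$ whenever $K^{-1/10}\le\delta\le cL$.
\end{enumerate}
\end{prop}

These exponents do not match \eqref{eq:avg} and \eqref{eq:prom}. Together with monotonicity, however, they identify the polynomial regimes exactly: $\Navg$ is polynomial in $K$ if and only if $\sigma=\Omega(1)$, and $\Nprom$ is polynomial in $K$ if and only if $\delta=\Omega(\log K)$.

\section{Proof of Theorem~\ref{thm:avg}}

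\subsection{Preliminaries}

Define the posterior weights, mean and covariance at $x$ by
\[
\omega_i(x)\coloneqq\frac{w_i\phi(x-\mu_i)}{p(x)},\qquad m(x)\coloneqq\sum_i\omega_i(x)\mu_i,\qquad\Sigma(x)\coloneqq\sum_i\omega_i(x)\big(\mu_i-m(x)\big)\big(\mu_i-m(x)\big)^\top.
\]
Differentiating $\log p$ gives
\[
g(x)\coloneqq-\nabla\log p(x)=x-m(x),\qquad J(x)\coloneqq\nabla g(x)=I-\Sigma(x).
\]
For an integer $r\ge1$, let $\mathbb{P}_x$ be the law of $r$ independent indices $i_1,\dots,i_r$ drawn from $\omega(x)$, and let $\overline\mu\coloneqq(\mu_{i_1}+\dots+\mu_{i_r})/r$. Then
\begin{equation}\label{eq:variance}
\E_x\big[\|x-\overline\mu\|^2\big]=\|g(x)\|^2+\frac1r\Tr(\Sigma(x)).
\end{equation}

\subsection{Step 1: writing the count as an integral}

The critical points of $p_z$ are the solutions of $g(x)=z$, and the Hessian of $\log p_z$ is $-J$. By Sard's theorem, for almost every $z$ the matrix $J$ is invertible at all these solutions. For such $z$, the modes of $p_z$ are exactly the solutions in the open set $\Omega\coloneqq\{x:J(x)\succ0\}$. The area formula therefore yields
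\begin{equation}\label{eq:area}
\E\big[N(p_{\sigma Z})\big]=\int\#\{x\in\Omega:g(x)=z\}\,\phi_\sigma(z)\,\mathrm{d}z=\int_\Omega\det(J(x))\,\phi_\sigma(g(x))\,\mathrm{d}x.
\end{equation}

\subsection{Step 2: bounding the integrand}

Take $r=\lceil1/(2\sigma^2)\rceil$. For $x\in\Omega$,
\begin{align*}
\E_x\big[\phi_\sigma(x-\overline\mu)\big]&\overset{\text{(i)}}{\ge}\exp\big(\E_x[\log\phi_\sigma(x-\overline\mu)]\big)\overset{\text{(ii)}}{=}\phi_\sigma(g(x))\exp\Big(-\frac{\Tr(\Sigma(x))}{2r\sigma^2}\Big)\\
&\ge\phi_\sigma(g(x))\,e^{-\Tr(\Sigma(x))}\overset{\text{(iii)}}{\ge}\phi_\sigma(g(x))\det(J(x)).
\end{align*}
Step (i) is Jensen's inequality and step (ii) is \eqref{eq:variance}. For step (iii), the eigenvalues $t$ of $\Sigma(x)$ lie in $[0,1)$ when $x\in\Omega$, so that $0<1-t\le e^{-t}$.

Let $\mathcal{X}_r$ be the set of possible values of $\overline\mu$. It does not depend on $x$ and has at most $\binom{K+r-1}{r}$ elements. Substituting into \eqref{eq:area}, we get
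\[
\E\big[N(p_{\sigma Z})\big]\le\int\max_{y\in\mathcal{X}_r}\phi_\sigma(x-y)\,\mathrm{d}x\le\sum_{y\in\mathcal{X}_r}\int\phi_\sigma(x-y)\,\mathrm{d}x=|\mathcal{X}_r|.
\]
This proves \eqref{eq:avg}.

\subsection{Step 3: showing that the threshold is exact}

Take $d=K$, equal weights, and $\mu_i=Re_i$ with $R\ge2$. By \eqref{eq:tilt}, $p_{\sigma Z}$ is proportional to a translate of
\[
F(x)\coloneqq\sum_{i=1}^KW_i\,e^{-\|x-\mu_i\|^2/2},\qquad W_i\coloneqq e^{\sigma RZ_i}.
\]
We look for modes in the pairwise disjoint balls $B(\mu_i,1)$ and $B(0,1/R)$.

\paragraph{Modes near the vertices.}
We have $F(\mu_i)\ge W_i$. If $\|x-\mu_i\|=1$, then $\|x-\mu_j\|\ge\sqrt2R-1$ for $j\ne i$, so
\[
F(x)\le e^{-1/2}W_i+e^{-R^2+\sqrt2R}\sum_{j\ne i}W_j.
\]
Since $e^{-1/2}<2/3$, the ball $B(\mu_i,1)$ contains a mode unless the event
\[
\mathcal{E}_i\coloneqq\Big\{\sum_{j\ne i}W_j/W_i\ge\tfrac13e^{R^2-\sqrt2R}\Big\}
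\]
occurs. For fixed $K$ and $\sigma$, we have $\mathbb{P}(\mathcal{E}_i)\to0$ as $R\to\infty$. Hence $\Navg(K,\sigma)\ge K$, which settles the case $\sigma^2\ge1/2$.

Now fix $\sigma^2<1/2$, set $R^2=4L$, and let $K\to\infty$. As $\E[W_j/W_i]=e^{\sigma^2R^2}$, Markov's inequality gives
\begin{equation}\label{eq:vertices}
\sum_{i=1}^K\mathbb{P}(\mathcal{E}_i)\le3K^2e^{(\sigma^2-1)R^2+\sqrt2R}=K^{4\sigma^2-2+o(1)}\to0.
\end{equation}

\paragraph{A mode near the center.}
Let $\overline W_i\coloneqq W_i/\sum_jW_j$. If $\|x\|=1/R$, then the bound $e^t\le1+2|t|$ on $[-1,1]$ and the Cauchy--Schwarz inequality give
\[
\frac{F(x)}{F(0)}=e^{-1/(2R^2)}\sum_i\overline W_ie^{Rx_i}\le e^{-1/(2R^2)}\big(1+2\|\overline W\|\big).
\]
So $B(0,1/R)$ contains a mode if $\|\overline W\|<1/(4R^2)$.

This condition follows from the usual high-temperature calculation for the random energy model \citep{Der81}. With probability tending to one, $\max_iZ_i\le\sqrt{2L}$, so that $\max_iW_i\le K^{2\sqrt2\sigma}$. The number of indices with $Z_i\ge\sigma R$ is binomial with mean $K^{1-2\sigma^2-o(1)}\to\infty$, and each of them has $W_i\ge K^{4\sigma^2}$. Hence $\sum_jW_j\ge K^{1+2\sigma^2-o(1)}$ with probability tending to one. On these two events,
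\[
\|\overline W\|^2\le\max_i\overline W_i\le K^{-(1-\sqrt2\sigma)^2+o(1)}=o(R^{-4}).
\]
Together with \eqref{eq:vertices}, this shows that $\E[N(p_{\sigma Z})]\ge K+1-o(1)$.

\paragraph{Taking products.}
Fix a mixture with $K_0\ge2$ components and at least $K_0+1/2$ modes on average. Its $n$-fold tensor power has $K_0^n$ components. The tilt acts independently on the factors, and a tuple of modes of the factors is a mode of the product. Choosing $n=\lfloor L/\log K_0\rfloor$ gives $\Navg(K,\sigma)\ge(K_0+1/2)^n\ge K^{1+c_\sigma}$ for large $K$. \qed

\section{Proof of Theorem~\ref{thm:dom}}\label{sec:dom}

\subsection{Preliminaries}

We use four lemmas, proved in Appendix~\ref{app:lemmas}. The first bounds the posterior variance at a dominant mode.

\begin{lemma}\label{lem:trace}
Let $K\ge3$ and $0<\rho\le\sqrt L$. Every $\rho$-dominant mode $x$ of $p\in\mathcal{M}_K$ satisfies $\Tr(\Sigma(x))\le8L^2/\rho^2$. Moreover, for any $\delta>0$, every $\delta$-prominent mode is $\sqrt{2\delta}$-dominant.
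\end{lemma}

The second replaces an arbitrary mixture, locally, by one with $K$ components.

\begin{lemma}\label{lem:sparse}
Let $p^\circ=\nu*\phi$ for a nonzero positive measure $\nu$ on $\R^d$, possibly of infinite mass. Suppose that $p^\circ$ attains a finite global maximum at $x^\circ$, and let $K\ge8^4$. There is a random positive combination $\widehat p$ of $K$ translates of $\phi$ with the following property. For each fixed $x$ and $0<t\le\sqrt d/4$ such that
\begin{equation}\label{eq:sparse-cond}
2\|x-x^\circ\|^2+3t\sqrt d\le L/4,
\end{equation}
with probability at least $1/2$ we have $|\log\widehat p-\log p^\circ|\le8K^{-1/4}$ throughout $B(x,t)$.
\end{lemma}

The third is the standard expansion property of low-density parity-check codes \citep{Gal62,SS96}.

\begin{lemma}\label{lem:code}
Let $\alpha=2^{-28}$ and let $d$ be a multiple of $128$. There are eight partitions of $\{1,\dots,d\}$ into blocks of size $128$ such that, for every set $S$ with $|S|\le\alpha d$, one of the partitions has at least $|S|/2$ blocks that meet $S$ exactly once. Moreover, for any arithmetic progression $\mathcal{A}$ with $q\ge2$ terms, one can prescribe the coordinate sums over all blocks so that the resulting affine subspace $E$ contains at least $q^{d/2}$ points of $\mathcal{A}^d$.
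\end{lemma}

The fourth lets us restrict to a subspace and break ties.

\begin{lemma}\label{lem:restrict}
Let $\widehat p\in\mathcal{M}_K$, let $B_1,\dots,B_n$ be nonempty compact subsets of an affine subspace $E$, and let $\varepsilon>0$. There is a mixture $p\in\mathcal{M}_K$ on $E$ that has a unique maximizer on each $B_j$ and satisfies $|\log p-\log\widehat p|\le\varepsilon$ on each $B_j$.
\end{lemma}

\subsection{The upper bound}

Let $\mathcal{D}$ be the set of $\rho$-dominant modes of $p$, and put $V\coloneqq8L^2/\rho^2\ge8L$. Call a set $s$-separated if its pairwise distances exceed $s$. Let $\mathcal{P}(s)$ be the largest size of an $s$-separated subset of $\mathcal{D}$. Since $\mathcal{D}$ is $\rho$-separated, $|\mathcal{D}|=\mathcal{P}(\rho)$.

Given $s>0$, take $r=\lceil8V/s^2\rceil$. For $x\in\mathcal{D}$, let $\mathcal{T}_x$ be the set of index tuples $(i_1,\dots,i_r)$ with $\|\overline\mu-x\|\le s/2$. As $g(x)=0$, Lemma~\ref{lem:trace}, \eqref{eq:variance} and Markov's inequality give $\mathbb{P}_x(\mathcal{T}_x)\ge1/2$. The sets $\mathcal{T}_x$ are therefore nonempty, and they are disjoint when $x$ ranges over an $s$-separated set. Consequently,
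\begin{equation}\label{eq:top}
\mathcal{P}(s)\le K^r\le e^{8V+L}\le e^{9V}\qquad\text{for }s\ge\sqrt L.
\end{equation}

Now let $s<\sqrt L$. The weights $\omega(x)$ form an exponential family with natural parameter $x$ and mean $m(x)$. Hence, for critical points $x$ and $y$,
\[
\KL\big(\omega(x)\,\|\,\omega(y)\big)+\KL\big(\omega(y)\,\|\,\omega(x)\big)=\langle x-y,m(x)-m(y)\rangle=\|x-y\|^2.
\]
If $x,y\in\mathcal{D}$ and $\|x-y\|\le2s$, the data-processing inequality applied to $\mathcal{T}_x$ gives
\[
\frac12\log\frac{1}{\mathbb{P}_y(\mathcal{T}_x)}-\log2\le\KL(\mathbb{P}_x\,\|\,\mathbb{P}_y)\le4rs^2\le32V+4s^2\le33V.
\]
Thus $\mathbb{P}_y(\mathcal{T}_x)\ge e^{-66V}/4$. Because $\mathbb{P}_y$ has total mass one, an $s$-separated subset of $\mathcal{D}$ has at most $4e^{66V}$ points in $B(y,2s)$. Such balls, centered on a maximal $2s$-separated subset, cover $\mathcal{D}$. Therefore
\[
\mathcal{P}(s)\le4e^{66V}\mathcal{P}(2s).
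\]
Starting from $s=\rho$, apply this $\lceil\log_2(\sqrt L/\rho)\rceil$ times and then use \eqref{eq:top}. We obtain $\log|\mathcal{D}|\lesssim V\log(2L/\rho^2)$, as required.

\subsection{The lower bound}

Put $\lambda\coloneqq L/\rho^2\in[1,L^3]$. Widely separated components give $\Ndom(K,\rho)\ge K$, which suffices when $\lambda$ is bounded. We may thus assume that $\lambda$, and hence $K$, exceeds a large universal constant. Let $d$ be the largest multiple of $128$ not exceeding $\lambda L/10^4$, and set
\[
h\coloneqq\frac{4\rho}{\sqrt{\alpha d}}\asymp\frac1\lambda,\qquad q\coloneqq\lfloor\lambda^{1/4}\rfloor,\qquad\mathcal{A}\coloneqq\{0,h,\dots,(q-1)h\}.
\]
In particular, $h\le1$ and $q\ge2$.

\paragraph{A continuous mixture with a fine grid of modes.}
We use a product of sines, a familiar way to give a band-limited function closely spaced zeros:
\[
Q(t)\coloneqq\prod_{j=0}^{q-1}\sin\frac{t-jh}{q},\qquad p^\circ(x)\coloneqq\prod_{i=1}^d\big(1-e^{-2}Q(x_i)^2\big).
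\]
Expanding the sines gives $Q(t)^2=\sum_kc_ke^{\mathrm{i}\xi_kt}$ with $|\xi_k|\le2$ and $\sum_k|c_k|\le1$. Hence $1-e^{-2}Q^2$ is the convolution of the standard Gaussian density with the real function
\[
1-e^{-2}\sum_kc_ke^{\xi_k^2/2}e^{\mathrm{i}\xi_kt}\ge0.
\]
Also $p^\circ\le1$, with equality on $\mathcal{A}^d$. So Lemma~\ref{lem:sparse} applies with $x^\circ=0$.

The zero set of $Q$ is $\mathcal{Z}=\mathcal{A}+\pi q\mathbb{Z}$, whose points are at least $h$ apart. Every zero other than one nearest to $t$ is therefore at distance at least $h/2$ from $t$. Using $|\sin s|\ge(2/\pi)\dist(s,\pi\mathbb{Z})$ in each factor, we get $|Q(t)|\ge(h/(\pi q))^q\,\dist(t,\mathcal{Z})/h$. It follows that
\begin{equation}\label{eq:drop}
-\log p^\circ(y)\ge e^{-2}\Big(\frac{h}{\pi q}\Big)^{2q}\frac{\dist(y,\mathcal{Z}^d)^2}{h^2}.
\end{equation}

\paragraph{Separating the modes.}
Let $E$ be the subspace from Lemma~\ref{lem:code}, and let $\mathcal{C}\coloneqq E\cap\mathcal{A}^d$. We claim that for $x\in\mathcal{C}$ and $y\in E$,
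\begin{equation}\label{eq:isolated}
h/16\le\|y-x\|\le2\rho\quad\Longrightarrow\quad\dist(y,\mathcal{Z}^d)\ge h/16.
\end{equation}
Let $y'$ be a point of $\mathcal{Z}^d$ nearest to $y$, and let $S\coloneqq\{i:y'_i\ne x_i\}$. If $S$ is empty, the claim is immediate. Otherwise, each $i\in S$ has $|y_i-x_i|\ge h/2$, so $|S|\le16\rho^2/h^2=\alpha d$. Some block then meets $S$ exactly once. On this block, the coordinates of $y'-x$ have a sum of absolute value at least $h$, while those of $y-x$ sum to zero. The Cauchy--Schwarz inequality gives $\|y-y'\|\ge h/\sqrt{128}$, which proves \eqref{eq:isolated}.

Since $q\log(\pi q/h)\lesssim L^{3/4}\log L=o(L)$, the bounds \eqref{eq:drop} and \eqref{eq:isolated} imply
\begin{equation}\label{eq:gap}
\log p^\circ(y)\le\log p^\circ(x)-K^{-1/5}\qquad\text{for }x\in\mathcal{C},\ y\in E,\ h/16\le\|y-x\|\le2\rho.
\end{equation}

\paragraph{Reducing to $K$ components.}
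For $x\in\mathcal{C}$ and large $\lambda$, we have
\[
\|x\|^2\le q^2h^2d\le\frac{16L}{\alpha\sqrt\lambda}\le\frac{L}{100},\qquad\rho\sqrt d\le\frac{L}{100},\qquad2\rho\le\frac{\sqrt d}{4}.
\]
So \eqref{eq:sparse-cond} holds with $t=2\rho$. By averaging, some realization of $\widehat p$ satisfies $|\log\widehat p-\log p^\circ|\le8K^{-1/4}$ on $B(x,2\rho)$ for at least half of the points $x\in\mathcal{C}$.

Apply Lemma~\ref{lem:restrict} to the sets $E\cap B(x,2\rho)$ for these points, with $\varepsilon=K^{-1/4}$. Since $18K^{-1/4}<K^{-1/5}$, \eqref{eq:gap} forces the unique maximizer of $p$ on $E\cap B(x,2\rho)$ to lie within $h/16\le\rho$ of $x$. This maximizer is a $\rho$-dominant mode of the mixture $p$ on $E$, and different points $x$ give different modes. Therefore
\[
\log\Ndom(K,\rho)\ge\frac d2\log q-\log2\gtrsim\lambda L\log(2\lambda),
\]
which is the lower bound in \eqref{eq:dom}. \qed

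\section{Discussion}

We have shown that the $K$-mode conjecture holds on average over Gaussian tilts precisely when $\sigma^2\ge1/2$. We have also determined the largest number of modes that dominate a ball of given radius, up to a constant in the exponent. Both answers are independent of the dimension.

Several questions remain. As $\sigma\to0$, the degree of polynomial growth of $\Navg$ lies between the orders $\sigma^{-2/3}$ and $\sigma^{-2}$. For fixed $\delta$, the order of $\log\Nprom$ lies between $\log^{3/2}K$ and $\log^2K\log\log K$. Our argument also does not cover saddle points, unequal covariances, or independent perturbations of the centers.

\appendix

\section{Proof of auxiliary lemmas in Section~\ref{sec:dom}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:trace}}

For all $x$ and $v$,
\begin{equation}\label{eq:ratio}
\frac{p(x+v)}{p(x)}=e^{-\|v\|^2/2}\sum_i\omega_i(x)e^{\langle v,\mu_i-x\rangle}.
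\end{equation}
Let $x$ be $\rho$-dominant. Choose $v$ of length $\rho$ with $\langle v,\mu_i-x\rangle=\rho\|\mu_i-x\|$, and keep only the $i$-th term of the sum. This yields
\[
\rho\|\mu_i-x\|\le\log(1/\omega_i(x))+\rho^2/2.
\]
If $i$ is drawn from $\omega(x)$, then $\log(1/\omega_i(x))>L+s$ has probability at most $e^{-s}$, because there are at most $K$ indices. The root mean square of $\log(1/\omega_i(x))$ is therefore at most $L+\sqrt2$. Since $m(x)=x$, $\rho^2\le L$ and $L\ge\log3$,
\[
\Tr(\Sigma(x))=\sum_i\omega_i(x)\|\mu_i-x\|^2\le\frac{(L+\sqrt2+\rho^2/2)^2}{\rho^2}\le\frac{8L^2}{\rho^2}.
\]

At any mode $x$, Jensen's inequality in \eqref{eq:ratio} gives $p(x+v)\ge e^{-\|v\|^2/2}p(x)$. Thus $p\ge e^{-\delta}p(x)$ on $B(x,\sqrt{2\delta})$. If this ball contained a point $y\ne x$ with $p(y)\ge p(x)$, the segment from $x$ to $y$ would show that $x$ is not $\delta$-prominent. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

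Translate and rescale so that $x^\circ=0$ and $p^\circ(0)=1$. Then $\phi(\mu)\nu(\mathrm{d}\mu)$ is a probability measure. Its moment generating function satisfies
\[
M(x)\coloneqq\E\big[e^{\langle x,\mu\rangle}\big]=e^{\|x\|^2/2}p^\circ(x)\le e^{\|x\|^2/2}.
\]
This forces $\E[\mu]=0$, so $M\ge1$ by Jensen's inequality. Draw $\mu_1,\dots,\mu_K$ independently from this measure, and set
\[
\widehat M(x)\coloneqq\frac1K\sum_je^{\langle x,\mu_j\rangle},\qquad\widehat p(x)\coloneqq e^{-\|x\|^2/2}\widehat M(x).
\]
Then $\widehat p$ is a positive combination of $K$ translates of $\phi$, and $|\widehat p/p^\circ-1|\le|\widehat M-M|$. Taylor expansion gives
\[
(\widehat M-M)(x+v)=\sum_{k\ge0}\frac{\langle v^{\otimes k},T_k\rangle}{k!},\qquad T_k\coloneqq\frac1K\sum_je^{\langle x,\mu_j\rangle}\mu_j^{\otimes k}-\E\big[e^{\langle x,\mu\rangle}\mu^{\otimes k}\big].
\]
By independence, $\E[\|T_k\|^2]\le K^{-1}\E[e^{2\langle x,\mu\rangle}\|\mu\|^{2k}]$. Since $(t\|\mu\|)^k/k!\le2^{-k}e^{2t\|\mu\|}$, summing over $k$ yields
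\begin{equation}\label{eq:sup}
\E\Big[\sup_{B(x,t)}|\widehat M-M|\Big]\le2K^{-1/2}\Big(\E\big[e^{2\langle x,\mu\rangle+4t\|\mu\|}\big]\Big)^{1/2}.
\end{equation}
Let $\theta\coloneqq2t/\sqrt d\le1/2$, so that $4t\|\mu\|\le\theta\|\mu\|^2/2+4t\sqrt d$. With $Z\sim\mathcal{N}(0,I_d)$, the upper bound on $M$ gives
\[
\E\big[e^{2\langle x,\mu\rangle+\theta\|\mu\|^2/2}\big]=\E\big[M(2x+\sqrt\theta Z)\big]\le(1-\theta)^{-d/2}e^{2\|x\|^2/(1-\theta)}\le e^{2t\sqrt d+4\|x\|^2}.
\]
The right-hand side of \eqref{eq:sup} is thus at most $2K^{-1/2}e^{2\|x\|^2+3t\sqrt d}\le2K^{-1/4}$. By Markov's inequality, with probability at least $1/2$ we have $|\widehat p/p^\circ-1|\le4K^{-1/4}\le1/2$ on $B(x,t)$. The lemma follows from $|\log(1+s)|\le2|s|$ for $|s|\le1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

Choose the eight partitions independently and uniformly at random. Fix $S$ with $1\le|S|=k\le\alpha d$, and reveal the positions of its elements in one partition, one at a time. Each element lands in a block occupied by an earlier one with conditional probability at most $128k/(d-k)\le256k/d$. If this happens at most $k/4$ times, then at least $k/2$ elements of $S$ are alone in their blocks. So one partition fails for $S$ with probability at most $2^k(256k/d)^{k/4}$. The probability that all eight fail for some $S$ is at most
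\[
\sum_{1\le k\le\alpha d}\Big(\frac{ed}{k}\Big)^k\Big(\frac{2^{24}k^2}{d^2}\Big)^k\le\sum_{k\ge1}(e/16)^k<1.
\]
For the second claim, there are $d/16$ blocks in total, and each block sum takes at most $128q\le q^8$ values on $\mathcal{A}^d$. The $q^d$ points of $\mathcal{A}^d$ thus fall into at most $q^{d/2}$ classes, one of which has at least $q^{d/2}$ points. \qed

\subsection{Proof of Lemma~\ref{lem:restrict}}

Let $\Pi$ be the orthogonal projection onto $E$. For $y\in E$, we have $\|y-\mu\|^2=\|y-\Pi\mu\|^2+\dist(\mu,E)^2$. Hence, in orthonormal coordinates on $E$, the restriction of $\widehat p$ belongs to $\mathcal{M}_K$. Each function
\[
z\mapsto\max_{y\in B_j}\{\log\widehat p(y)+\langle z,y\rangle\}
\]
is convex, and so differentiable almost everywhere. Every maximizer is a subgradient, so the maximizer is unique for almost every $z$. Take $p$ to be the tilt of the restriction by a sufficiently small $z$ with this property for all $j$. \qed

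\section{Proof of Proposition~\ref{prop:lower}}\label{app:prop}

\paragraph{A product of double wells.}
For small $u>0$, put $h\coloneqq\sqrt{u\tanh u}\le u$. Let $p^\circ$ be the equal-weight mixture with centers $\{\pm u/h\}^d$. In the coordinates $y=x/h$,
\[
\log p^\circ(hy)=\text{const}-u^4\sum_{i=1}^dU(y_i),\qquad U(s)\coloneqq u^{-4}\Big(\frac{s^2-1}{2}\,u\tanh u-\log\frac{\cosh us}{\cosh u}\Big).
\]
We have $U(\pm1)=U'(\pm1)=0$, and $U''$ is increasing in $|s|$. As $u\to0$, $U$ converges to $(s^2-1)^2/12$ in $C^2$ on compact sets. Hence, for all sufficiently small $u$,
\begin{equation}\label{eq:well}
U''(s)\ge\frac15\quad\text{for }|s|\ge\frac34,\qquad U(s)\ge\frac{(|s|-1)^2}{13}\quad\text{for all }s.
\end{equation}
The second bound follows from the first when $|s|\ge3/4$, and from the convergence when $|s|\le3/4$.

Let $d$ be the largest multiple of $128$ with $u^2d\le L/100$. For large $K$, we have $u^2d\ge L/200\ge1$. Apply Lemma~\ref{lem:sparse} with $x^\circ=h(1,\dots,1)$, $x=hy$ and $t=hu\sqrt d$. If $\|y\|_\infty\le9/8$, the left-hand side of \eqref{eq:sparse-cond} is at most $13u^2d\le L/4$. So for each such $y$, with probability at least $1/2$,
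\begin{equation}\label{eq:close}
|\log\widehat p(hy')-\log p^\circ(hy')|\le8K^{-1/4}\qquad\text{for all }y'\in B(y,u\sqrt d).
\end{equation}

\paragraph{Proof of (a).}
Take $u=(80\sigma)^{1/3}$. With probability at least $0.95^d$, the tilt $z=\sigma Z$ satisfies $\|z\|_\infty\le2\sigma=u^3/40$. Fix such a $z$. By \eqref{eq:well}, each equation $U'(y_i)=hz_i/u^4$ has a solution within $1/8$ of $1$ and another within $1/8$ of $-1$. This gives $2^d$ critical points $y$ of the tilted density, one in each orthant.

On each ball $B(y,1/8)$, the tilted log-density is $(u^4/5)$-strongly concave. It therefore drops by at least $u^4/640$ from the center to the boundary. Since $\sigma\ge K^{-1/10}$, this exceeds $16K^{-1/4}$ for large $K$. So whenever \eqref{eq:close} holds at $y$, the ball contains a mode of $\widehat p_z$. Averaging over $Z$ and the independent mixture $\widehat p$ shows that some realization of $\widehat p$ satisfies $\E[N(\widehat p_{\sigma Z})]\ge1.9^d/2$. The claim follows since $d\gtrsim\sigma^{-2/3}L$.

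\paragraph{Proof of (b).}
Take $u^4=2\cdot10^6\,\delta/L$, with $c$ small enough that \eqref{eq:well} holds and $u^2\le\alpha$. Let $E$ be given by Lemma~\ref{lem:code} for $\mathcal{A}=\{-1,1\}$, and let $\mathcal{C}\coloneqq E\cap\mathcal{A}^d$. Distinct points of $\mathcal{C}$ differ in more than $\alpha d$ coordinates, since otherwise some block sum would differ. Hence the balls $B(s,u\sqrt d)$ with $s\in\mathcal{C}$ are disjoint.

Let $s\in\mathcal{C}$ and $y\in E$ with $\|y-s\|=u\sqrt d$. Let $s'$ be a sign vector nearest to $y$, and put $S\coloneqq\{i:s'_i\ne s_i\}$. Then $|S|\le\|y-s\|^2\le\alpha d$. By Lemma~\ref{lem:code}, there are at least $|S|/2$ disjoint blocks on which the coordinates of $s'-y$ sum to $\pm2$. Therefore
\[
\|s'-y\|^2\ge\frac{|S|}{64}=\frac{\|s'-s\|^2}{256},
\]
and so $\|y-s\|\le17\|y-s'\|$. By \eqref{eq:well},
\[
\log p^\circ(hs)-\log p^\circ(hy)\ge\frac{u^6d}{13\cdot17^2}\ge\frac{u^4L}{751400}\ge2\delta.
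\]
Choose $\widehat p$ so that \eqref{eq:close} holds at half or more of the points of $\mathcal{C}$. Apply Lemma~\ref{lem:restrict} on $hE$ to the corresponding balls, with $\varepsilon=K^{-1/4}$. Since $18K^{-1/4}<\delta$, the maximum of $\log p$ on each ball exceeds all its boundary values by more than $\delta$. The unique maximizer in each ball is thus $\delta$-prominent. This gives $\Nprom(K,\delta)\ge2^{d/2-1}$ with $d\gtrsim L/u^2\asymp\delta^{-1/2}L^{3/2}$. \qed

\end{document}
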